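# The Budget Needed to Regulate Behavioral Defenders in Systems Modeled by Attack Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider defenders who protect the assets of an attack graph and distort probabilities by Prelec's weighting function. An investment $x$ on an edge lowers its attack success probability from $1$ to $e^{-x}$. A planner knows the graph but not the values of the assets. It may dictate investments and levy taxes on the basis of the defenders' reports, provided that honest reporting is a dominant strategy. We ask what budget the planner needs to bring the true expected cost, on every graph, within a fixed factor of the optimum attainable with budget $B$. If the defenders share a known Prelec parameter $\alpha<1$, the answer is $\Theta(B\log B)$, and a menu of nested security zones attains it. If they weight end-to-end attack probabilities, with private parameters in a compact subinterval of $(0,1)$, the answer is $(1+o(1))B\ln B$. If their parameters are private and vary over the edges within $[\alpha,1]$, the answer for deterministic mechanisms is $\Theta(B^{1/\alpha})$, and a minimum size for investments attains it. The upper bounds hold for any number of defenders, and the lower bounds hold already for one.

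## 1 Introduction

Security budgets are spent by people, who tend to exaggerate small probabilities and discount large ones [3, 4]. Abdallah et al. [1] built this behavior into the attack graph game of Hota et al. [2]. They showed that a defender who applies Prelec's function to each edge can be drawn away from minimum cuts. They also showed that, with total budget $B$, the true expected cost at an equilibrium can exceed the social optimum by a factor approaching $e^B$. This raises the question of how much of the damage a planner can repair, and at what price.

Later work has examined two remedies. In Morshed [5], defenders learn over repeated rounds and their bias fades. TASHAROK [6] adapts tax mechanisms to the model and studies budget balance and the effect of bias on taxes; see also [7]. Standard taxes align the defenders with one another, but what they price is *perceived* risk. To our knowledge, earlier work has neither brought the worst-case *true* cost near the optimum while the bias persists, nor shown how far any regulation must fall short.

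In this paper, we do both. As in the efficiency analysis of [1], an edge with investment $x$ is attacked successfully with probability $e^{-x}$. Only the defenders know the values of their assets. The planner controls a pooled budget, participation is compulsory, and any deterministic mechanism that is truthful in dominant strategies is allowed. We determine the least budget $M^*$ that guarantees, on every graph, a true cost within a factor $e^\tau$ of the optimum for budget $B$. For fixed $\tau>0$, fixed behavioral parameters and $B\to\infty$, the results are as follows.

| Perception of probabilities | $M^*$ | Theorems |
|---|---|---|
| Edge by edge, common known $\alpha<1$ | $\Theta(B\log B)$ | 1 and 2 |
| End to end, private $\alpha_k\in[\alpha_-,\alpha_+]\subset(0,1)$ | $(1+o(1))B\ln B$ | 1 and 2 |
| Edge by edge, private $\alpha_{k,e}\in[\alpha,1]$ | $\Theta(B^{1/\alpha})$ | 3 |

For unbiased defenders, a budget of $B$ suffices. For unregulated behavioral defenders, no function of $B$ suffices (Example 1). Regulation therefore removes all dependence on the graph, but no scheme of taxes and rules removes the logarithm, however slight the bias. The third row treats edge-dependent misperception, which [1] suggested as a topic for further study. We also show that no graph-independent bound exists when baseline attack probabilities are arbitrary (Proposition 1).

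Restricting the choices of an informed but biased agent is the subject of delegation theory [8], including its worst-case branches [9, 10, 11]. Our zones are related in spirit to Frankel's use of rankings and quotas against an unknown bias [9]. Kleinberg and Oren [12] prune a task graph to help a present-biased agent. Measuring inefficiency by extra resources follows Roughgarden and Tardos [13]. From mechanism design we use Clarke taxes over a fixed menu [14, 15] and the monotonicity of truthful mechanisms [16].

Section 2 sets up the model. Section 3 analyzes the zoning mechanism, and Section 4 proves the matching lower bound. Section 5 treats edge-dependent misperception.

## 2 The Security Game Framework

### 2.1 Attack Graph and True Costs

Let $G=(V,\mathcal E)$ be a finite directed graph in which every node can be reached from the source $v_s$. An investment is a vector $x\in\mathbb R_{\ge0}^{\mathcal E}$ with total $|x|=\sum_e x_e$. An attack along edge $e$ succeeds with probability $e^{-x_e}$. The attacker takes her best path, so node $v$ has vulnerability $e^{-d_x(v)}$, where

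$$d_x(v)=\min_{P\in\mathcal P_v}\sum_{e\in P}x_e$$

and $\mathcal P_v$ is the set of paths from $v_s$ to $v$.

Defender $k$ loses $L^k_v\ge0$ if node $v$ is compromised, with $L^k_{v_s}=0$. Write $L_v=\sum_kL_v^k$ and $L(A)=\sum_{v\in A}L_v$. The true expected cost and our benchmark are

$$\hat C(x)=\sum_vL_ve^{-d_x(v)},\qquad \mathrm{OPT}=\min_{|x|\le B}\hat C(x).$$

### 2.2 Behavioral Defenders

Prelec's function $w(p)=\exp(-(-\ln p)^\alpha)$ turns $e^{-x}$ into $e^{-x^\alpha}$. Defender $k$ has perceived cost

$$C_k(x)=\sum_vL^k_ve^{-h^k_x(v)},$$

where the perceived distance $h^k_x(v)$ takes one of three forms.

- **Setting I.** $h^k_x(v)=\min_{P\in\mathcal P_v}\sum_{e\in P}x_e^\alpha$, with $\alpha\in(0,1)$ known to the planner. This is the model of [1] with a common behavioral level.
- **Setting II.** $h^k_x(v)=d_x(v)^{\alpha_k}$, with $\alpha_k\in[\alpha_-,\alpha_+]\subset(0,1)$ private. Here the defender weights the overall probability of compromise.
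- **Setting III.** $h^k_x(v)=\min_{P\in\mathcal P_v}\sum_{e\in P}x_e^{\alpha_{k,e}}$, with private $\alpha_{k,e}\in[\alpha,1]$, where $\alpha\in(0,1)$ is known.

A defender's *type* consists of her losses and her private exponents, if any. Money alone does not correct her.

**Example 1.** Follow a single edge out of $v_s$ by $D$ blocks in series, each made of $W$ parallel two-edge paths. One asset of loss $1$ sits at the end, so $\mathrm{OPT}=e^{-B}$. Give a lone defender in Setting I any budget $M$, and let $y$ be her investment on the first edge.

Averaging within each block shows that her perceived distance is at most $y^\alpha+W^{-1}\sum x_e^\alpha$, where the sum is over the block edges. This bound is strictly concave. Its maximizer puts $yW^{-1/(1-\alpha)}$ on every block edge and attains the bound, so it is her choice. For $D\ge W^{1/(1-\alpha)}$ we get $y\le M/W$, and the true distance is at most $2M/W$. As $W\to\infty$, the ratio $\hat C/\mathrm{OPT}$ tends to $e^B$, whatever $M$ is.

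### 2.3 The Planner

The planner knows $G$, $B$ and the setting.

**Definition 1.** A *mechanism* maps reported types to an investment $x$ and payments $\pi_k\in\mathbb R$. It is *truthful* if reporting her own type minimizes $C_k(x)+\pi_k$ for each defender $k$, whatever the others report. It has *budget* $M$ if always $|x|\le M$. It has *inefficiency at most* $e^\tau$ if $\hat C(x)\le e^\tau\mathrm{OPT}$ whenever all reports are honest.

**Definition 2.** $M^*(B,\tau)$ is the infimum of the budgets $M$ such that, for every graph and every number of defenders, some truthful mechanism has budget $M$ and inefficiency at most $e^\tau$.

Payments are unrestricted and are not charged to the budget. For one defender, any system of rules, taxes and subsidies to which she best responds yields a truthful mechanism: ask for her type and carry out her best response. Our lower bounds therefore apply to all such systems.

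Our upper bounds use *menu mechanisms* [14, 15]. Fix a compact menu $\mathcal X$ of investments. Select $x\in\mathcal X$ to minimize the reported sum $\sum_kC_k(x)$, and charge

$$\pi_k=\sum_{k'\ne k}C_{k'}(x)-\min_{x'\in\mathcal X}\sum_{k'\ne k}C_{k'}(x').$$

Then $C_k(x)+\pi_k$ equals the total perceived cost up to a term that defender $k$ cannot influence, so the mechanism is truthful. A lone defender pays nothing and simply picks from the menu. For unbiased defenders, the menu $\{x:|x|\le B\}$ attains OPT.

## 3 Regulating Defenders by Security Zones

Two obstacles have to be overcome. A behavioral defender overestimates the risk to a well-protected asset, so she will neglect lesser assets to protect it further. She also regards several weak barriers as better than one strong barrier of the same total cost. Our menu limits how much can be protected at each level. It also makes the perceived risk of an asset depend on nothing but its level.

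### 3.1 Cuts and Zonings

For $Z\subseteq V\setminus\{v_s\}$, let $\partial Z$ be the set of edges entering $Z$. For $A\subseteq V\setminus\{v_s\}$, let

$$c(A)=\min\{|\partial Z|:A\subseteq Z\subseteq V\setminus\{v_s\}\}.$$

This is the size of a minimum cut separating $A$ from $v_s$, and it is monotone in $A$. Fix an investment $x^*$ attaining OPT, and put $A_\theta=\{v:d_{x^*}(v)>\theta\}$ for $\theta\ge0$.

**Lemma 1.** *We have $\int_0^\infty c(A_\theta)\,d\theta\le B$. For every $\theta>0$,*

$$c(A_\theta)\le B/\theta,\qquad L(V\setminus A_\theta)\le e^\theta\,\mathrm{OPT}.$$

*Moreover, $L(V)\le e^B\,\mathrm{OPT}$.*

*Proof.* An edge $(u,v)$ enters $A_\theta$ exactly when $d_{x^*}(u)\le\theta<d_{x^*}(v)$. These $\theta$ form a set of measure at most $x^*_{u,v}$, which gives the integral bound. Since $c(A_\theta)$ is nonincreasing, $\theta c(A_\theta)\le B$. Every node outside $A_\theta$ has vulnerability at least $e^{-\theta}$ under $x^*$, and $A_B$ is empty. ∎

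**Definition 3.** For nested sets $V\setminus\{v_s\}\supseteq Z_1\supseteq\dots\supseteq Z_J$, the *level* $\ell(v)$ is the number of these sets that contain $v$. The sets form a *zoning* if every node can be reached from $v_s$ by a path along which $\ell$ never decreases.

**Lemma 2.** *For any nested sets $V\setminus\{v_s\}\supseteq S_1\supseteq\dots\supseteq S_J$, there is a zoning with $Z_j\supseteq S_j$ and $|\partial Z_j|=c(S_j)$ for all $j$.*

*Proof.* Let $Z_j$ be a largest set attaining the minimum that defines $c(S_j)$. The set $Z_j\cap Z_{j+1}$ contains $S_{j+1}$, so $|\partial(Z_j\cap Z_{j+1})|\ge|\partial Z_{j+1}|$. Submodularity of the cut function gives $|\partial(Z_j\cup Z_{j+1})|\le|\partial Z_j|$. By the choice of $Z_j$, we get $Z_{j+1}\subseteq Z_j$.

Suppose some nodes cannot be reached by a nondecreasing path. Let $i$ be the lowest level of such a node, and let $X$ be the set of such nodes at level $i$. Every edge entering $X$ starts at a level above $i$, since otherwise it would extend a nondecreasing path. Some edge enters $X$, because $X$ is reachable from $v_s\notin X$. Hence $i<J$ and $\partial(Z_{i+1}\cup X)\subseteq\partial Z_{i+1}$. This contradicts the choice of $Z_{i+1}$. ∎

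### 3.2 The Zoning Menu

Fix $r>1$, $\delta\in(0,1/2]$ and $t_1\ge\max\{1,\tau\}$. Let $\beta=\alpha$ in Setting I and $\beta=1$ in Setting II. Define

$$t_j=t_1r^{j-1},\qquad T_j=\sum_{i\le j}t_i,\qquad H_j=\sum_{i\le j}t_i^\beta,$$

with $T_0=H_0=0$. Let $J$ be the least $j\ge1$ with $T_j\ge2B$. Put

$$\theta_1=\tau/2,\qquad\theta_j=(1-\delta)T_{j-1}\quad(j\ge2),\qquad b_j=B/\theta_j.$$

The numbers $b_j$ are nonincreasing. A zoning is *admissible* if $|\partial Z_j|\le b_j$ for all $j$. For each admissible zoning, the menu contains the investment

$$x_{u,v}=\big(\max\{H_{\ell(v)}-H_{\ell(u)},0\}\big)^{1/\beta}.\tag{1}$$

Thus the defenders decide what goes into each zone. The planner fixes the strength of each zone and the number of edges that may enter it.

**Lemma 3.** *For an admissible zoning, the investment (1) satisfies:*

1. *$\min_{P\in\mathcal P_v}\sum_{e\in P}x_e^\beta=H_{\ell(v)}$ for every $v$;*
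2. *$d_x(v)\ge T_{\ell(v)}$ for every $v$;*
3. *$|x|\le\sum_{j=1}^Jb_j\big(H_j^{1/\beta}-H_{j-1}^{1/\beta}\big)$.*

*Proof.* The sum in part 1 is at least $H_{\ell(v)}$ on every path, with equality on a nondecreasing path. Since $1/\beta\ge1$, an edge from level $i$ to level $j>i$ satisfies

$$T_j-T_i\le\Big(\sum_{i<l\le j}t_l^\beta\Big)^{1/\beta}=x_e\le H_j^{1/\beta}-H_i^{1/\beta}.$$

Summing the left inequality along a path gives part 2. This edge enters exactly the zones $Z_{i+1},\dots,Z_j$, so summing the right inequality over all edges gives part 3. ∎

By part 1, defender $k$ assigns the same vulnerability $\omega^k_j=e^{-\varphi^k_j}$ to every node of level $j$. Here $\varphi^k_j=H_j$ in Setting I and $\varphi^k_j=T_j^{\alpha_k}$ in Setting II. Let

$$g_j=\min_k\,(\omega^k_{j-1}-\omega^k_j)>0.$$

### 3.3 The True Cost of the Chosen Zoning

**Lemma 4.** *Let $\ell$ be the level function of an admissible zoning with the least total perceived cost. If $1\le j\le J$ and $c(A)\le b_j$, then*

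$$g_j\,L(\{v:\ell(v)=j-1\})\le L(V\setminus A).$$

*Proof.* Put $S_i=A$ for $i\le j$ and $S_i=A\cap Z_i$ for $i>j$. These sets are nested, and $c(S_i)\le b_i$ for every $i$. Lemma 2 gives an admissible zoning in which every $v\in A$ has level at least $\max\{\ell(v),j\}$. Nodes outside $A$ have perceived vulnerability at most $1$. Optimality of $\ell$ therefore implies

$$\sum_{k,v}L_v^k\,\omega^k_{\ell(v)}\le\sum_{k,v}L_v^k\,\omega^k_{\max\{\ell(v),j\}}+L(V\setminus A).$$

Subtract the sum on the right. Every resulting term on the left is nonnegative. Keep those with $\ell(v)=j-1$. ∎

Define

$$\kappa(\alpha)=\inf_{r>1}\frac{(r-1)^2}{r\ln r\,(1-r^{-\alpha})^{1/\alpha}}.$$

For example, $\kappa(0.65)<3.5$, as $r=3$ shows. Also, $\kappa(\alpha)\to1$ as $\alpha\uparrow1$.

**Theorem 1.** *Fix $\tau_0>0$ and the parameters $\alpha$ or $\alpha_\pm$. As $B/\tau\to\infty$ with $\tau\ge\tau_0$, zoning menus give*

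$$M^*(B,\tau)\le(\kappa(\alpha)+o(1))\,B\ln(B/\tau)\quad\text{in Setting I},$$

$$M^*(B,\tau)\le(1+o(1))\,B\ln(B/\tau)\quad\text{in Setting II}.$$

*Proof.* Assume $\mathrm{OPT}>0$, since otherwise all losses vanish. Apply Lemma 4 with $A=A_{\theta_j}$, which is allowed by Lemma 1. The nodes of level $j-1$ then carry total loss at most $e^{\theta_j}\mathrm{OPT}/g_j$. The nodes of level $J$ carry at most $e^B\mathrm{OPT}$. By part 2 of Lemma 3,

$$\frac{\hat C(x)}{\mathrm{OPT}}\le\frac{e^{\tau/2}}{g_1}+\sum_{j=2}^J\frac{e^{-\delta T_{j-1}}}{g_j}+e^{B-T_J}.\tag{2}$$

In Setting I, write $\alpha_-=\alpha_+=\alpha$. Put $\rho=1-r^{-\alpha_-}$. In both settings,

$$\varphi^k_j-\varphi^k_{j-1}\ge\rho\,t_1^{\alpha_-},\qquad\varphi^k_j\le T_j^{\alpha_+}/\rho.$$

In Setting I these follow by summing a geometric series. In Setting II they follow from $T_{j-1}\le T_j/r$ and $T_j\ge t_1\ge1$. Hence

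$$g_j\ge\exp\big(-T_{j-1}^{\alpha_+}/\rho\big)\big(1-\exp(-\rho\,t_1^{\alpha_-})\big).$$

Because $\alpha_+<1$, there is a constant $t^0\ge1$, depending only on $\alpha_\pm,r,\delta,\tau_0$, such that $t_1\ge t^0$ implies

$$g_1\ge e^{-\tau_0/4},\qquad g_j\ge e^{-\delta T_{j-1}/2}\ \ (j\ge2),\qquad\sum_{j\ge1}e^{-\delta T_j/2}\le e^{\tau_0}-e^{3\tau_0/4}.$$

Choose $t_1=\max\{t^0,\tau\}$. Since $e^{B-T_J}\le e^{-\delta T_J/2}$, the right side of (2) is at most

$$e^{3\tau/4}+e^{\tau_0}-e^{3\tau_0/4}\le e^\tau.$$

For the budget, use part 3 of Lemma 3. Its first term is $2Bt_1/\tau=O(B)$. For $j\ge2$, its $j$th term is $Bq_j/(1-\delta)$, where

$$q_j=\frac{H_j^{1/\beta}-H_{j-1}^{1/\beta}}{T_{j-1}}\ \longrightarrow\ q=\frac{(r-1)^2}{r(1-r^{-\beta})^{1/\beta}}\qquad(j\to\infty).$$

The numbers $q_j$ do not depend on $t_1$, and $J=\ln(B/\tau)/\ln r+O(1)$. The budget is therefore at most

$$(1+o(1))\frac{q}{(1-\delta)\ln r}\,B\ln(B/\tau).$$

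Let $\delta\downarrow0$ and optimize over $r$. For $\beta=1$ we have $q/\ln r=(r-1)/\ln r$, which tends to $1$ as $r\downarrow1$. ∎

**Remark 1.** We do not claim that the best admissible zoning can be found quickly. Suppose, however, that the planner may use lotteries, with all costs and the budget measured in expectation. Then a linear program suffices, in the spirit of [17].

Take as the menu all lotteries over zonings with $\mathbb E|\partial Z_j|\le b_j$ for every $j$. The marginals $z_j(v)=\Pr(v\in Z_j)$ satisfy

$$1\ge z_1\ge\dots\ge z_J\ge0,\qquad z_j(v_s)=0,\qquad\sum_{(u,v)\in\mathcal E}\max\{z_j(v)-z_j(u),0\}\le b_j,$$

and the expected perceived cost is affine in $z$. Conversely, threshold any such $z$ at one uniform random number and apply Lemma 2. This gives a lottery in the menu of no greater perceived cost. The exchange in Lemma 4 can be made in every outcome of a lottery, so the proof of Theorem 1 holds in expectation.

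## 4 A Lower Bound for All Mechanisms

Consider one defender with fixed exponents. Let a truthful mechanism select $x$ and $x'$ for the loss vectors $L$ and $L'$. Adding the two incentive constraints cancels the payments and gives the standard monotonicity condition [16]

$$\sum_v(L_v-L'_v)\big(e^{-h_x(v)}-e^{-h_{x'}(v)}\big)\le0.\tag{3}$$

For randomized mechanisms, (3) holds in expectation.

### 4.1 The Logarithmic Factor Is Necessary

We use assets whose values are far apart in the defender's eyes but close together for the benchmark. By (3), protection that the planner would give to the leading assets cannot be taken back when lesser assets are added. These commitments add up to a harmonic sum.

**Theorem 2.** *Fix $\tau_0>0$ and the parameters of Setting I or II. As $B/\tau\to\infty$ with $\tau\ge\tau_0$,*

$$M^*(B,\tau)\ge(1-o(1))\,B\ln(B/\tau).$$

*The bound holds for one defender on a star. It also holds for randomized mechanisms when costs and the budget are measured in expectation.*

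*Proof.* On a star centered at $v_s$, the two settings coincide for a defender with exponent $\alpha<1$. Fix $\delta\in(0,1/5)$ and $\gamma\in(\alpha,1)$. Let $Y=\max\{Y_0,2\tau/\delta\}$, where $Y_0$ is a sufficiently large constant depending on $\alpha,\gamma,\delta$.

*The instance.* Put $N_0=0$, $N_1=\lceil1/\delta\rceil$ and $N_{j+1}=\lceil(1+\delta)N_j\rceil$ for $j\ge1$. Then

$$1+\delta\le N_{j+1}/N_j\le1+2\delta\qquad(j\ge1).$$

Put $y_j=B/N_j$, and let $J$ be the last index with $y_J\ge Y$. The star has $J$ groups of leaves, and group $j$ has $N_j-N_{j-1}$ members. Under the loss vector $L$, group $j$ has total loss $\Lambda_j$, divided equally, where

$$\Lambda_1=1,\qquad\Lambda_{j+1}=\Lambda_j\exp(-y_j^\gamma)\le\Lambda_j/2.$$

Fix $j\le J$ and write $y=y_j$. Obtain $L'$ from $L$ by halving the losses in group $j$ and setting those in later groups to zero.

*The benchmark for $L'$.* Invest $(1-\delta)y+2\ln(\Lambda_i/\Lambda_j)$ on each edge of each group $i\le j$. The total is

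$$(1-\delta)B+2\sum_{l<j}N_ly_l^\gamma=(1-\delta)B+2B\sum_{l<j}y_l^{\gamma-1}.$$

Since $y_l\ge Y_0(1+\delta)^{J-l}$, this is at most $B$ when $Y_0$ is large. The benchmark for $L'$ is therefore at most

$$e^{-(1-\delta)y}\sum_{i\le j}\Lambda_j^2/\Lambda_i\le2\Lambda_je^{-(1-\delta)y}.$$

*The outcome for $L'$.* Take a truthful mechanism with inefficiency at most $e^\tau$. Let $X$ and $X'$ be its investments on a uniformly random edge of group $j$ for the reports $L$ and $L'$. Group $j$ contributes $(\Lambda_j/2)\,\mathbb Ee^{-X'}$ to the true cost for $L'$, so

$$\mathbb Ee^{-X'}\le4e^{\tau-(1-\delta)y}.$$

Markov's inequality and $\tau\le\delta y/2$ give

$$\Pr\big(X'\le(1-2\delta)y\big)\le4e^{-\delta y/2}.$$

*The outcome for $L$.* By (3),

$$\frac{\Lambda_j}2\Big(\mathbb Ee^{-X^\alpha}-\mathbb Ee^{-(X')^\alpha}\Big)\le\sum_{i>j}\Lambda_i\le2\Lambda_je^{-y^\gamma}.$$

A second use of Markov's inequality yields

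$$\Pr\big(X\le(1-3\delta)y\big)\le e^{((1-3\delta)y)^\alpha}\Big(e^{-((1-2\delta)y)^\alpha}+4e^{-\delta y/2}+4e^{-y^\gamma}\Big).$$

The right side tends to zero as $y\to\infty$, because $\alpha<\gamma<1$. It is at most $\delta$ when $Y_0$ is large. Thus $\mathbb EX\ge(1-4\delta)y_j$.

This holds for every $j$ and the same report $L$. The expected spending for that report is therefore at least

$$(1-4\delta)B\sum_{j=2}^J\frac{N_j-N_{j-1}}{N_j}\ge\frac{1-4\delta}{1+2\delta}\,B\ln\frac{N_J}{N_1}.$$

Finally, $N_J\ge B/((1+2\delta)Y)$ and $Y=O(\tau)$. Let $B/\tau\to\infty$ and then $\delta\downarrow0$. ∎

**Remark 2.** Theorems 1 and 2 also describe how the factor $e^B$ of [1] falls as money is added. In Settings I and II, let $R$ be a large constant and let $B\to\infty$. The best inefficiency that can be guaranteed on every graph with budget $RB$ is $\exp(Be^{-\Theta(R)})$.

### 4.2 Arbitrary Baseline Probabilities

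The general model of [1] allows success probabilities $p_e^0e^{-x_e}$ with $p_e^0<1$. The next result shows that Theorem 1 cannot be extended to that generality.

**Proposition 1.** *Allow arbitrary baseline probabilities in Setting I. For every $n$ and every $B\ge\tau+3$, there is a star with $n$ leaves and one defender on which each truthful mechanism with inefficiency at most $e^\tau$ has budget at least $n(B-\tau-2)$.*

*Proof.* Let $K$ be large. Give edge $i$ the baseline $e^{-\lambda_i}$, where $\lambda_i=(n+1-i)K$, and put $L_i=e^{\lambda_i+2Bi}$. The perceived vulnerability of leaf $i$ is $u_i(x_i)=\exp(-(\lambda_i+x_i)^\alpha)$.

Fix $i$, and obtain $L'$ by halving $L_i$ and deleting all later losses. Investing $B$ on edge $i$ shows that the benchmark for $L'$ is at most

$$e^{2Bi}\big(\tfrac12e^{-B}+2e^{-2B}\big)\le e^{2Bi-B}.$$

Hence $x'_i\ge B-\tau-1$. By (3),

$$\frac{L_i}2\big(u_i(x_i)-u_i(x'_i)\big)\le\sum_{l>i}L_lu_l(0)\le ne^{-K+K^\alpha+2B}L_iu_i(0).$$

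Suppose $x_i\le B-\tau-2$. Bounding the derivative of $u_i$ on $[0,B]$ shows that the left side is at least

$$\frac\alpha2(nK+B)^{\alpha-1}e^{-B^\alpha}L_iu_i(0).$$

This is impossible for large $K$. So the report $L$ receives more than $B-\tau-2$ on every edge. ∎

## 5 Edge-Dependent Misperception

In Setting I, formula (1) uses the exact value of $\alpha$ to make all ways of reaching a level look alike. We now show that in Setting III no mechanism can achieve a comparable budget.

**Theorem 3.** *Consider Setting III with fixed $\alpha\in(0,1)$.*

1. *For all $B,\tau>0$, we have $M^*(B,\tau)\le((1+1/\tau)B)^{1/\alpha}$.*
2. *There is $\varepsilon=\varepsilon(\alpha)>0$ such that, for all large $B$, some acyclic graph with one defender admits no deterministic truthful mechanism with budget $\varepsilon B^{1/\alpha}$ and inefficiency at most $e^{B/50}$.*

*In particular, $M^*(B,\tau)=\Theta(B^{1/\alpha})$ for fixed $\tau>0$.*

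### 5.1 A Minimum Size for Investments

*Proof of part 1.* Let the menu consist of all $x$ with $|x|\le((1+1/\tau)B)^{1/\alpha}$ such that each $x_e$ is either $0$ or at least $1$. On this menu $x_e^{\alpha_{k,e}}\le x_e$, so $\hat C(x)\le\sum_kC_k(x)$. It suffices to find one item whose total perceived cost is at most $e^\tau\mathrm{OPT}$.

For $j=0,1,\dots$, take a minimum cut separating $A_{\tau+j}$ from $v_s$. Let $n_e$ be the number of these cuts that contain $e$. By Lemma 1,

$$\sum_en_e\le c(A_\tau)+\int_\tau^\infty c(A_\theta)\,d\theta\le B/\tau+B.$$

Thus $x_e=n_e^{1/\alpha}$ defines an item of the menu, and $x_e^{\alpha_{k,e}}\ge n_e$. Every path to $v$ meets at least $d_{x^*}(v)-\tau$ of the cuts. Hence $h^k_x(v)\ge d_{x^*}(v)-\tau$ for all $k$ and $v$, as required. ∎

### 5.2 No Mechanism Does Substantially Better

We follow a defender who values only one asset. A mechanism with small inefficiency must be ready to protect any other node at almost no perceived cost to her. We deduce, edge by edge, that her total cost is almost independent of her exponents. This is absurd, because her own asset is protected by large investments.

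*Proof of part 2.* Choose $\varepsilon\in(0,1)$ with $e^{1/\alpha}\varepsilon^\alpha/(2^\alpha-1)\le1/200$. Put

$$M=\varepsilon B^{1/\alpha},\qquad D=\lceil\log_2M\rceil,\qquad\eta=1/\ln B,\qquad\sigma=e^{-B/4}.$$

Throughout, $B$ is large.

Take a complete binary tree of depth $D$, with edges directed toward its root $v_t$. Join $v_s$ to each leaf by an *entry edge*. For a tree node $q$, let $F_q$ be the set of edges on paths from $v_s$ to $q$.

Let $Q$ be the box of exponent vectors $a$ with $a_e\in[1-\eta,1]$ on entry edges and $a_e\in[\alpha,\alpha+\eta]$ on tree edges. Write $h(x,a)$ for the perceived distance of $v_t$.

Suppose a truthful mechanism has budget $M$ and inefficiency at most $e^{B/50}$. Let $\Phi(a)$ be the perceived cost plus payment of the type with exponents $a$, loss $1$ at $v_t$, and no other loss. We first establish three facts.

**(a)** *If $|x|\le M$ and $a\in Q$, then $h(x,a)\le B/100$.*

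Walk back from the root, always entering the branch with the smaller total investment. The $i$th tree edge of this walk carries at most $M2^{-i}$, and the final entry edge carries at most $1$. On tree edges, $x_e^{a_e}\le M^\eta x_e^\alpha\le e^{1/\alpha}x_e^\alpha$. The perceived length of this path is therefore at most

$$\frac{e^{1/\alpha}M^\alpha}{2^\alpha-1}+1\le\frac B{200}+1.$$

**(b)** *For every $a\in Q$ and tree node $q$, there is $x$ with $|x|\le M$ and $d_x(q)\ge B/10$ such that*

$$\Phi(a')-\Phi(a)\le\sigma+e^{-h(x,a')}-e^{-h(x,a)}\qquad\text{for all }a'\in Q.\tag{4}$$

Consider the type with exponents $a$, loss $1$ at $v_t$, and an additional loss $\sigma$ at $q$. Let $(x,\pi)$ be her outcome. Investing $3B/8$ on each edge into $v_t$ and $B/8$ on each edge into $q$ shows that her benchmark is at most $2\sigma e^{-B/8}$. Hence

$$d_x(q)\ge B/8-B/50-\ln2\ge B/10.$$

She could have concealed the additional loss, so $e^{-h(x,a)}+\pi\le\Phi(a)+\sigma$. The type defining $\Phi(a')$ could imitate her, so $\Phi(a')\le e^{-h(x,a')}+\pi$. Together these give (4).

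**(c)** *If $d_x(q)\ge B/10$, then raising all exponents on $F_q$ from the bottom to the top of their intervals lengthens every path from $v_s$ to $q$ by at least $1$ in perceived terms.*

Such a path has at most $D+1=O(\log B)$ edges, so one of them has $x_e\ge\sqrt B$. That edge gains at least $B^{\alpha/2}(e^{1/2}-1)$. Each other edge loses at most $1$.

Now, for $F\subseteq\mathcal E$, let $\operatorname{osc}(F)$ be the supremum of $|\Phi(a)-\Phi(a')|$ over $a,a'\in Q$ that agree outside $F$. This quantity is subadditive in $F$.

*Entry edges.* Let $e=(v_s,q)$, and let $a,a'$ differ only at $e$. Take $x$ from (b) for $a$ and $q$. Under either exponent, the perceived length of $e$ is at least

$$(B/10)^{1-\eta}\ge\tfrac{B}{10}\,B^{-\eta}>B/100.$$

By (a), $e$ lies on no shortest perceived path to $v_t$ under $a$ or $a'$. Hence $h(x,a')=h(x,a)$. By (4) and symmetry, $\operatorname{osc}(\{e\})\le\sigma$.

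*Tree edges.* Let $e$ be the edge leaving $q$. Suppose $a,a'$ differ only at $e$, and by at most $M^{-2}$. Obtain $a^-$ from $a$ by moving the exponents on $F_q$ to the bottom of their intervals. Obtain $a^+$ from $a'$ by moving them to the top. Take $x$ from (b) for $a^-$ and $q$.

The derivative of $x_e^{a_e}$ in $a_e$ has absolute value at most $\max\{M\ln M,1/\alpha\}\le M^2$. In passing from $a^-$ to $a^+$, a path through $q$ therefore loses at most $1$ on $e$. By (c), it gains at least $1$ on $F_q$. All other paths to $v_t$ avoid $F_q\cup\{e\}$. Thus $h(x,a^+)\ge h(x,a^-)$, and (4) gives $\Phi(a^+)-\Phi(a^-)\le\sigma$. Consequently,

$$\Phi(a')-\Phi(a)\le\sigma+2\operatorname{osc}(F_q).$$

At most $\lceil M^2\rceil$ such steps connect any two values of $a_e$. Hence

$$\operatorname{osc}(\{e\})\le\lceil M^2\rceil\big(\sigma+2\operatorname{osc}(F_q)\big).$$

*The contradiction.* Let $o_i$ be the largest value of $\operatorname{osc}(F_q)$ over tree nodes $q$ at height $i$ above the leaves. We have shown that

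$$o_0\le\sigma,\qquad o_{i+1}\le2\big(o_i+\lceil M^2\rceil(\sigma+2o_i)\big).$$

By induction, $o_i\le(10M^2)^i\sigma$. Since $F_{v_t}=\mathcal E$,

$$\operatorname{osc}(\mathcal E)\le\exp\big(-B/4+O(\log^2B)\big).\tag{5}$$

Finally, let $a$ and $a'$ be the bottom and top corners of $Q$. Take $x$ from (b) for $a$ and $v_t$. By (c), $h(x,a')\ge h(x,a)+1$. By (a) and (4),

$$\Phi(a)-\Phi(a')\ge(1-e^{-1})e^{-B/100}-\sigma.$$

This contradicts (5). ∎

**Remark 3.** The proof uses only exponents in $Q$. The lower bound therefore holds even if the planner knows every exponent to within $1/\ln B$.

## 6 Summary of Findings

For success probabilities $e^{-x}$ and private asset values, we determined the budget with which a truthful mechanism can bring behavioral defenders within a fixed factor of the social optimum for budget $B$. With a common known Prelec parameter, nested zones need $O(B\log B)$ on every graph, and no mechanism needs asymptotically less than $B\ln B$. For end-to-end weighting with private parameters bounded away from $0$ and $1$, the threshold is $(1+o(1))B\ln B$. With private edge-dependent parameters in $[\alpha,1]$, the threshold for deterministic mechanisms rises to $\Theta(B^{1/\alpha})$, and a minimum size for investments is optimal up to a constant. With arbitrary baseline probabilities, no bound in terms of $B$ alone exists.

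These are worst-case results, and the lower bounds use asset values that differ by very large factors. Two questions remain open. The first is the exact constant in Setting I, which lies between $1$ and $\kappa(\alpha)$. The second concerns defenders who weight edge by edge, each with a single private exponent in $[\alpha,1]$. For them, our results place $M^*$ between $(1-o(1))B\ln B$ and $O(B^{1/\alpha})$.
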